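# TERMINATION OF BRANCH-AND-BOUND WITH STANDARD BRANCHING RULES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound may run forever if the variables are unbounded. We show that termination of the basic algorithm, without presolving or cutting planes, is undecidable, even for integer linear programs that differ in only one right-hand side entry. This holds for most infeasible, objective, strong, and reliability branching with every node selection, and for depth-first search with every branching rule. We then give two remedies for mixed-integer semidefinite programs with rational data. First, if an optimal solution exists, then there is one of at most exponential encoding length. This answers a question of Gally, Pfetsch, and Ulbrich. Second, if all feasible relaxations attain their optimum, then best-first search with branching on a fractional variable of smallest absolute value terminates whenever any choice of rules does. For this strategy, termination is decidable.

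## 1. Introduction

General purpose solvers for mixed-integer programs are built on the branch-and-bound method of Land and Doig [16] and Dakin [5]. For mixed-integer semidefinite programs (MISDPs), such a solver was developed by Gally, Pfetsch, and Ulbrich [11]. A solver of this kind cannot expect finite bounds on all variables, and without them the method need not stop. Termination is therefore made an assumption in [11, Remark 1]. The same remark notes that a priori bounds on an optimal solution remove the difficulty in the linear case, and it leaves open whether such bounds exist for MISDPs.

The goal of this article is to determine when this assumption holds, whether it can be checked, and how it can be enforced.

After describing the algorithm in Section 3, we show in Section 4 that a path in a branch-and-bound tree can carry out an arbitrary computation. In Section 5, we deduce that termination is undecidable for the usual branching rules, and for every branching rule under depth-first search. For the usual rules, no computable function bounds the length of terminating runs, and on bounded problems the tree size is PSPACE-hard to estimate even within an exponential factor. All these instances are linear and have fixed dimension, so Lenstra's algorithm [17] solves them in polynomial time.

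The remaining results are positive. In Section 6, we prove an exponential bound on the encoding length of some optimal solution of a rational MISDP, if one exists. The bound can be imposed by semidefinite constraints of polynomial size. In Section 7, we assume that all feasible relaxations attain their optimum and characterize the instances on which some run terminates. The criterion is decidable, and one simple strategy terminates on all instances that satisfy it.

Infinite runs are a known phenomenon, and Bromberger [4] avoids them for linear problems by a transformation to the bounded case. We are not aware of an earlier undecidability result for branch-and-bound. The idea of letting an optimization algorithm simulate computations harder than the problem it solves comes from work on the simplex method by Disser and Skutella [8] and Fearnley and Savani [9]. Hardness results for tree sizes of binary programs are due to Gläser and Pfetsch [12].

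Solution sizes have been bounded for linear [21], quasiconvex polynomial [2], and quadratic [6] problems; see [7] for attainment in the quadratic case. Closest to Section 6 is the theorem of Khachiyan and Porkolab [15], which is also our main tool there. It covers feasibility and objectives that involve only integer variables. Our addition is the case of continuous variables in the objective, where the objective values are no longer discrete.

## 2. Notation

We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $y_I$ for the subvector of $y$ indexed by $I$. The number $1_B$ is one if condition $B$ holds and zero otherwise. A real number has *size at most $H$* if it is a root of a nonzero integer polynomial of degree at most $H$ whose coefficients have at most $H$ bits. By Cauchy's bound, its absolute value is then less than $2^{H+1}$.

## 3. The Branch-and-Bound Algorithm

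We consider problems of the form

$$\text{(MISDP)}\qquad v^*:=\sup\{b^\top y: y\in S,\ y_I\in\mathbb Z^I\},\qquad S:=\Big\{y\in\mathbb R^m: C-\sum_{i=1}^m A_iy_i\succeq0\Big\},$$

with rational $b$ and rational symmetric $n\times n$ matrices $C,A_1,\dots,A_m$. The encoding length is denoted by $\lambda\ge\max\{m,n,2\}$, and $v^*=-\infty$ means infeasibility. Linear constraints are diagonal blocks, so integer linear programs are a special case.

**Algorithm 1** (cf. [11]). Start with the single open node $S$ and with $L:=-\infty$. While an open node exists:

1. Select and remove an open node $\hat S$. Unless it is empty, compute a maximizer $\hat y$ of $b^\top y$ over it.
2. If $\hat S$ is empty or $b^\top\hat y\le L$, discard the node.
3. Otherwise, if $\hat y_I$ is integral, store $\hat y$ and set $L:=b^\top\hat y$.
4. Otherwise, choose a *candidate*, i.e., some $i\in I$ with $\hat y_i\notin\mathbb Z$. Open the *down child* $\{y\in\hat S:y_i\le\lfloor\hat y_i\rfloor\}$ and the *up child* $\{y\in\hat S:y_i\ge\lceil\hat y_i\rceil\}$.

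We call $b^\top\hat y$ the *value* of the node. The algorithm is well defined, and every finite run is correct, under the following assumption.

**(A)** The objective attains its maximum on every nonempty set obtained from $S$ by adding integer bounds on variables in $I$.

This holds for linear problems with finite relaxation value. It also holds if the optimal set of the root relaxation is nonempty and compact, since then all sets $\{y\in S:b^\top y\ge t\}$ are compact.

For node selection, *depth-first search* takes the newest open node, and the up child before the down child. *Best-first search* takes an open node whose parent has the largest value, and the oldest one in case of ties.

We call a branching rule *standard* if it is of one of three types.

- **(R1)** It chooses a candidate that maximizes the distance of $\hat y_i$ to $\mathbb Z$, or $|b_i|$, or the product of the two. Ties are broken arbitrarily. These are the first three rules of [11, Section 8.2].
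- **(R2)** It uses *gains*, the amounts by which the value drops in the two children. For each candidate and direction, it takes either the true gain or a pseudocost estimate. The latter is the rounding distance times an average of gains per unit distance recorded earlier for the same variable and direction. The rule maximizes a score that increases strictly when both estimates do. Examples are strong branching, reliability branching, and pseudocost branching initialized by strong branching, see [1].
- **(R3)** Its choice is an arbitrary function of $b$ and of the vector of fractional parts of $\hat y$.

## 4. Simulating Counter Machines

A *counter machine* has a finite set $Q$ of states, an initial state $q_0$, finitely many counters with values in $\mathbb Z_+$, and a set $\Theta$ of transitions between states. There are three kinds of states:

- A *halting state* has no outgoing transition.
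- An *increment state* has one outgoing transition, which adds one to a specified counter.
- A *test state* has two outgoing transitions for a specified counter. If the counter is positive, the *decrement* is taken and subtracts one from it. Otherwise, the *zero transition* is taken.

On input $a\in\mathbb Z_+$, the first counter starts at $a$ and the others at zero. There is a fixed machine for which halting on input $a$ is undecidable, see Minsky [18]. We assume that $q_0$ is not halting and that no transition leads from a state to itself. The latter is achieved by alternating between two copies of $Q$.

For $h\in\mathbb R^\Theta$, a state $q$, and a counter $k$, define

$$\Delta_q(h):=\sum_{\tau\text{ enters }q}h_\tau-\sum_{\tau\text{ leaves }q}h_\tau,\qquad \Gamma_k(h):=\sum_{\tau\text{ increments }k}h_\tau-\sum_{\tau\text{ decrements }k}h_\tau .$$

Suppose that after $t$ steps the machine is in state $q_t$ with counter values $c^t$, and let $p^t_\tau$ be the number of times it has used transition $\tau$. Then

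$$1_{q=q_t}=1_{q=q_0}+\Delta_q(p^t),\qquad c^t_k=a\,1_{k=1}+\Gamma_k(p^t).\tag{1}$$

This is the state equation of Petri nets [19], in which the current state is marked by a token. It cannot express a zero test. We will allow at most half a token in each state, so that the relaxation has to perform half a step. The objective then selects the correct transition, and branching completes the step.

Let $\kappa_\tau:=2$ for decrements and $\kappa_\tau:=4$ for all other transitions, and consider

$$(\mathrm{IP}_a)\qquad\begin{aligned}\min\quad&\kappa^\top(2x+s)+\mathbf 1^\top s\\ \text{s.t.}\quad&2\cdot1_{q=q_0}+\Delta_q(2x+s)\le1&&\text{for all states }q,\\&2a\,1_{k=1}+\Gamma_k(2x+s)\ge0&&\text{for all counters }k,\\&x,s\in\mathbb Z_+^\Theta .\end{aligned}$$

In the notation of Section 3, $b$ is the negative of the cost vector. Let $N_t$ be the relaxation with the additional bounds $x\ge p^t$, so that $N_0$ is the root.

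**Lemma 1.** *Suppose that the machine performs at least $t$ steps. If $q_t$ is halting, then $N_t$ is empty. Otherwise, let $\tau$ be the next transition, and let $D_t$ arise from $N_t$ by adding $x_\tau\le p^t_\tau$. Then:*

1. *The unique optimal solution of $N_t$ is $x=p^t+\frac12e_\tau$, $s=0$, with cost $2\kappa^\top p^t+\kappa_\tau$.*
2. *The unique optimal solution of $D_t$ is $x=p^t$, $s=e_\tau$, with cost $2\kappa^\top p^t+\kappa_\tau+1$.*

*Proof.* For $(x,s)\in N_t$, put $d:=2(x-p^t)+s\ge0$. By (1), the constraints become

$$2\cdot1_{q=q_t}+\Delta_q(d)\le1\quad\forall q,\qquad 2c^t_k+\Gamma_k(d)\ge0\quad\forall k.\tag{2}$$

The constraint for $q_t$ implies

$$\sum_{\sigma\text{ leaves }q_t}d_\sigma\ge1,\tag{3}$$

which is impossible for a halting state. Otherwise, $d=e_\tau$ satisfies (2), because $\tau$ leads to a different state and decrements only a positive counter.

We claim that, for $\varepsilon\in\{0,1\}$, the vector $e_\tau$ is the unique minimizer of $f(d):=\kappa^\top d+\varepsilon d_\tau$ subject to (2) and $d\ge0$. Note that all coefficients of $f$ are positive.

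If $\tau$ is an increment, then (3) reads $d_\tau\ge1$, and the claim follows. If $\tau$ is a decrement, then (3) reads $d_\tau+d_\sigma\ge1$, where $\sigma$ is the zero transition. The claim follows from $2+\varepsilon<4$.

Finally, let $\tau$ be the zero transition for counter $k$, and let $\sigma$ be the corresponding decrement. Since $c^t_k=0$, the entries of $d$ for the increments of $k$ sum to at least $d_\sigma$. Together with (3), this gives

$$f(d)\ge(4+\varepsilon)d_\tau+2d_\sigma+4d_\sigma\ge(4+\varepsilon)+(2-\varepsilon)d_\sigma .$$

Thus, $f(d)\ge 4+\varepsilon=f(e_\tau)$. Equality forces $d_\sigma=0$, hence $d_\tau\ge1$, and then $d=e_\tau$. This proves the claim.

The cost of $(x,s)$ is $2\kappa^\top p^t+\kappa^\top d+\mathbf 1^\top s$. By the claim for $\varepsilon=0$, it is minimal on $N_t$ exactly if $d=e_\tau$ and $s=0$. On $D_t$ we have $s_\tau=d_\tau$. By the claim for $\varepsilon=1$, the cost is minimal there exactly if $d=e_\tau$ and $s=e_\tau$. □

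Consequently, $x_\tau$ is the only candidate at $N_t$. The down child is $D_t$, whose solution is integral, and the up child is $N_{t+1}$. The down gain is $1$. If $N_{t+1}$ is nonempty, the up gain is $\kappa_\tau+\kappa_{\tau'}\ge4$, where $\tau'$ is the transition after $\tau$.

## 5. Undecidability of Termination

### 5.1. Depth-First Search

**Theorem 1.** *There is a counter machine such that, for every branching rule, it is undecidable whether Algorithm 1 with depth-first search terminates on $(\mathrm{IP}_a)$ for a given $a$. Each of these programs has an optimal solution.*

*Proof.* Take a machine with undecidable halting problem. By Lemma 1, the algorithm processes $N_0,N_1,\dots$ in this order, and it finds no integral solution as long as these nodes are nonempty. If the machine does not halt, the run is infinite. If it halts after $T$ steps, the tree consists of $N_0,\dots,N_T$ and $D_0,\dots,D_{T-1}$. In both cases, the integral solution of $D_0$ is cheaper than every point of $N_1$ and is therefore optimal. □

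If the down child is visited first, the same result follows by replacing $x$ with $-x$.

### 5.2. Arbitrary Node Selection

Best-first search solves $(\mathrm{IP}_a)$ at once. To treat every node selection, we add a small block without integer solutions that the branching rule keeps postponing.

**Theorem 2.** *Fix a standard branching rule and a counter machine. There is a family of infeasible integer linear programs, indexed by $a\in\mathbb Z_+$ and differing in only one right-hand side entry, such that the following holds for every node selection:*

1. *If the machine does not halt on input $a$, then Algorithm 1 does not terminate.*
2. *If it halts after $T$ steps, then Algorithm 1 terminates with at least $T$ and at most $16(T+1)$ nodes.*

*In particular, termination is undecidable for every standard branching rule and every node selection.*

*Proof.* We first treat (R1) and (R2). Extend $(\mathrm{IP}_a)$ by a block in the style of Jeroslow [13]:

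$$w\in\{0,1\}^3,\qquad 4(w_1+w_2+w_3)=5,\qquad\text{with cost }w_1+2w_2+3w_3.\tag{4}$$

The program is now infeasible, so $L=-\infty$ throughout, and every nonempty node that is selected is branched on. The two blocks share no variables. By Lemma 1 and induction, every node therefore consists of some $N_t$ or $D_t$ together with a partial fixing of $w$.

Suppose that the machine halts after $T$ steps. There are $8(T+1)$ pairs consisting of one of $D_0,\dots,D_{T-1},N_T$ and a complete fixing of $w$. The branching decisions of each node are consistent with at least one pair, and no pair is consistent with both children of a node. Hence, the tree has at most $8(T+1)$ leaves and at most $16(T+1)$ nodes.

It remains to show that the rule follows the machine. As long as no entry of $w$ is fixed, the unique optimum of the relaxed block is $w=(1,\frac14,0)$. Fixing $w_2$ to $0$ or $1$ gives $(1,0,\frac14)$ or $(\frac14,1,0)$, respectively. Consider $N_t$ with $w$ unfixed, and assume that $N_{t+1}$ is nonempty. There are two candidates:

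| candidate | distance to $\mathbb Z$ | cost coefficient | down gain | up gain |
|---|---|---|---|---|
| $x_\tau$ | $1/2$ | $4$ or $8$ | $1$ | at least $4$ |
| $w_2$ | $1/4$ | $2$ | $1/4$ | $3/4$ |

Thus, the rules (R1) choose $x_\tau$. The first branching on $w$ along any path fixes $w_2$, so $w_2$ is a candidate only while $w$ is unfixed. The table therefore also describes all gains and rounding distances recorded earlier for these two variables. Hence, the rules (R2) choose $x_\tau$ as well.

A terminating run selects every node that it opens. By induction, it contains $N_t$ whenever $q_t$ is not halting. This proves the first statement and the lower bound in the second.

For (R3), extend $(\mathrm{IP}_a)$ instead by the following integer variables: a variable $z$ that is required to equal the cost, a variable $w$ with $2w=1$, and $|\Theta|$ variables fixed to zero. The objective is to minimize $z$. Give $z$ and $s$ the first indices. Then $b$ does not depend on how the other $2|\Theta|+1$ indices are assigned.

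For two of these indices, say that $i$ *beats* $j$ if the rule chooses $i$ when the vector of fractional parts is $\frac12(e_i+e_j)$. On average, an index is beaten by $|\Theta|$ others. Assign $w$ to an index that is beaten at least this often, and assign the variables $x_\tau$ to indices that beat it.

The costs in Lemma 1 are integers, so $z$ is never a candidate. At $N_t$, the candidates are $x_\tau$ and $w$, and the rule chooses $x_\tau$. At $D_t$, it chooses $w$, and both children are empty. The tree has $4T+1$ nodes if the machine halts after $T$ steps and is infinite otherwise. □

**Corollary 1.** *For a standard branching rule and any node selection, no computable function of the encoding length bounds the number of nodes of all terminating runs.*

*Proof.* By Theorem 2, such a function would give a computable bound on the halting time of every fixed counter machine. □

*Remark 1.*

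1. Every nonempty relaxation in these runs has a unique optimal solution. The results therefore do not depend on how the relaxations are solved. Strong duality and compactness of the optimal set, whose inheritance is studied in [11], hold at all these nodes.
2. The theorems concern Algorithm 1 as stated. A divisibility test in presolving would recognize the particular block (4) as infeasible. Inference branching depends on propagation routines and is not covered by Theorem 2.

### 5.3. Bounded Problems

Bounds make the tree finite, but its size remains hard to predict.

**Theorem 3.** *For every standard branching rule, there are $m$ and $\delta>0$ such that the following holds for every node selection. On integer linear programs with $m$ variables and bounded relaxation, it is PSPACE-hard to approximate the number of nodes of Algorithm 1 within a factor of $2^{\delta\lambda}$.*

*Proof.* Take a Turing machine that accepts a PSPACE-complete language in linear space and loops on all other inputs. Simulate it by a counter machine that stores the two halves of the tape as numbers, see [10, 18]. A word of length $r$ becomes an input $a$ with $O(r)$ bits. For some integer constant $\gamma\ge1$, the counter machine halts within $2^{\gamma r}$ steps if the word is accepted, and it never halts otherwise.

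Add $x\le U\mathbf 1$ and $s\le\mathbf 1$ to the program of Theorem 2, where $U:=2^{3\gamma r}$. The relaxation is now bounded, and $\lambda=O(r)$. For $t<U$, the solutions in Lemma 1 remain feasible and hence uniquely optimal. The proof of Theorem 2 thus gives at most $16(2^{\gamma r}+1)$ nodes for accepted words. For all other words, the tree contains $N_0,\dots,N_{U-1}$. The ratio of the two sizes is at least $2^{2\gamma r-5}$, which exceeds $2^{2\delta\lambda}$ for small $\delta$ and large $r$. □

## 6. The Size of Optimal Solutions

We now turn to semidefinite programs and to the question left open in [11, Remark 1]. This section needs neither (A) nor a constraint qualification. We use three known results.

**Proposition 1.** *Let $Y\subseteq\mathbb R^k$ be defined by a prenex first-order formula over the reals with quantifier blocks of sizes $n_1,\dots,n_\omega$. Let its polynomials have degree at most $d\ge2$ and integer coefficients with at most $h$ bits, and write $\Pi:=\prod_jO(n_j)$.*

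1. *(Khachiyan and Porkolab [15].) If $Y$ is convex, it is decidable whether $Y$ contains an integer point. If it does, it contains one whose entries have at most $h\,d^{O(k^4)\Pi}$ bits.*
2. *(Quantifier elimination, see [3, Theorem 14.16].) If $k=1$, every boundary point of $Y$ has size at most $h\,d^{\Pi}$.*

**Proposition 2** (Khinchine's flatness theorem, see [14])**.** *For each $k$, there is a constant $f(k)$ with the following property. If a bounded convex set in $\mathbb R^k$ has nonempty interior and no integer point, then $c^\top x$ varies by at most $f(k)$ on it for some nonzero $c\in\mathbb Z^k$.*

The set $S$ is described by the nonnegativity of principal minors. After clearing denominators, these have degree at most $n$ and coefficients with $\lambda^{O(1)}$ bits. The formulas in the next two proofs have at most two quantifier blocks, at most $3m$ variables, and degree at most $n+1$. By an *operation*, we mean an application of Proposition 1 to such a formula, or an application of Cramer's rule to pass between equations and generators of an affine subspace. Each operation multiplies the largest bit size met so far by at most $(n+1)^{O(m^6)}$.

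For a rational affine subspace $E\subseteq\mathbb R^I$, let

$$S_E:=\{y\in S:y_I\in E\},\qquad v(E):=\sup\{b^\top y:y\in S_E\}.$$

Call $E$ *good* if (MISDP) with the additional constraint $y_I\in E$ still has value $v^*$, and still has an optimal solution in case (MISDP) has one. The key observation is that the integrality gap vanishes on a good subspace with a short description.

**Lemma 2.** *If (MISDP) is feasible, there is a good subspace $E$ with $v(E)=v^*$ whose equations result from $O(m^2)$ operations.*

*Proof.* The space $\mathbb R^I$ is good, and $v(E)\ge v^*$ for every good $E$. A good subspace of dimension zero is an integer point, so equality holds for it. It thus suffices to show that, if $E$ is good and $v(E)>v^*$, then $O(m)$ operations give a good subspace of smaller dimension. Note that $v^*$ is finite in this situation.

One operation gives an integer point $x^0$ in the projection of $S_E$ onto $\mathbb R^I$. A second one gives an integer $t_0<v(\{x^0\})\le v^*$. The convex set

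$$D:=\{y_I:y\in S_E,\ b^\top y\ge t_0\}$$

contains $x^0$. It also contains the integer part $y_I$ of every feasible solution in $S_E$ whose value is sufficiently close to $v^*$.

*Case 1: $\dim D<\dim E$.* Start with $G:=\{x^0\}$, described by integer equations. If some integer point of $D$ lies outside $G$, then it satisfies $c^\top x\ge\beta+1$ or $c^\top x\le\beta-1$ for one of the equations $c^\top x=\beta$ of $G$. Apply Proposition 1(1) to the intersection of $D$ with this half-space, and replace $G$ by the affine hull of $G$ and the point obtained. After at most $m$ rounds, $G$ contains $D\cap\mathbb Z^I$. Then $G$ is good and $\dim G\le\dim D<\dim E$.

*Case 2: $\dim D=\dim E$.* Choose $\bar y\in S_E$ with $b^\top\bar y>v^*$ and $\theta\in(0,1)$ with $(1-\theta)b^\top\bar y+\theta t_0>v^*$. Every point of

$$D':=(1-\theta)\bar y_I+\theta D$$

is the projection of a point of $S$ with objective value above $v^*$. Hence, $D'$ contains no integer point.

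Identify $E\cap\mathbb Z^I$ with $\mathbb Z^{\dim E}$ by an affine map, and apply Proposition 2 to the intersections of $D'$ with growing balls. These sets eventually contain a fixed ball, so only finitely many directions can occur. One of them therefore works for all of $D'$. After scaling, we obtain $c\in\mathbb Z^I$ such that $c^\top x$ is nonconstant on $E$ and bounded on $D'$. It is then bounded on $D$ as well. This last property does not refer to $v^*$, $\bar y$, or $\theta$, whose sizes are unknown.

The vectors $c$ for which $c^\top x$ is bounded on $D$ form a linear space $W$, defined by

$$\exists\rho\ \forall y:\quad y\in S_E,\ b^\top y\ge t_0\ \Rightarrow\ -\rho\le c^\top y_I\le\rho .$$

Compute integer vectors that span the directions of $E$. For one of them, say $g$, the convex set $\{c\in W:c^\top g\ge1\}$ contains an integer point. One operation yields such a point $c$, and another one bounds the endpoints of the interval $\{c^\top x:x\in D\}$. The integer points of $D$ lie on the finitely many hyperplanes $c^\top x=\beta$ with an integer $\beta$ in this interval. For at least one of them, $\{x\in E:c^\top x=\beta\}$ is good, and its dimension is $\dim E-1$. □

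**Theorem 4.** *There is an absolute integer constant $\gamma$ such that the following holds for every rational (MISDP), with $H:=\big(\lambda\,(n+1)^{m^8}\big)^\gamma$.*

1. *If $v^*$ is finite, then it is an algebraic number of size at most $H$, whether or not it is attained.*
2. *If an optimal solution exists, then there is one whose components all have size at most $H$.*

*Proof.* Take $E$ from Lemma 2. A finite $v^*$ is a boundary point of $\{b^\top y:y\in S_E\}$, so one further operation bounds its size.

If an optimal solution exists, then the convex set

$$\{y_I:y\in S_E,\ b^\top y\ge b^\top y'\ \text{for all }y'\in S_E\}$$

contains an integer point, and one operation yields such a point $x^*$. The maximizers of $b^\top y$ over $\{y\in S:y_I=x^*\}$ are optimal for (MISDP). They form a nonempty closed convex set, which has a unique element of smallest Euclidean norm. Each component of this element is defined by a formula with prefix $\exists y\,\forall y'$, so Proposition 1(2) applies to it.

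In total, $O(m^2)$ operations were used. The resulting sizes are at most $\lambda^{O(1)}(n+1)^{O(m^8)}$. □

The bound is exponential in a polynomial of $\lambda$, and it is polynomial for fixed $m$. It cannot be polynomial in general, even without integer variables [20]. Nevertheless, it can be imposed compactly, by a homogeneous version of Khachiyan's repeated squaring example.

**Corollary 2.** *In polynomial time, one can add continuous variables and constraints to a rational (MISDP) such that the relaxation becomes compact. The new problem is feasible if and only if the original is, and it has the same optimal value if the original has an optimal solution. Algorithm 1 terminates on it for all rules.*

*Proof.* Let $p:=\lceil\log_2(H+1)\rceil$, which is polynomial in $\lambda$. Add variables $\rho_0,\dots,\rho_{p+1}$ with

$$-\rho_0\le y_i\le\rho_0\ \ \forall i,\qquad 2\rho_1=\rho_0,\qquad\begin{pmatrix}\rho_0&\rho_j\\\rho_j&\rho_{j+1}\end{pmatrix}\succeq0\ \ (1\le j\le p),\qquad\rho_{p+1}\le1 .$$

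If $\rho_0>0$, then $\rho_{j+1}/\rho_0\ge(\rho_j/\rho_0)^2$ for $1\le j\le p$, and thus $\rho_0\le2^{2^p}$. This bound is attained when these inequalities are tight. The other $\rho_j$ are bounded by backward induction from $\rho_j^2\le\rho_0\rho_{j+1}$.

The new relaxation is therefore compact, and its projection is $\{y\in S:\|y\|_\infty\le2^{2^p}\}$. Since $2^{2^p}\ge2^{H+1}$, the claims on feasibility and optimality follow from Theorem 4, applied with the objectives $0$ and $b$. Termination follows from [11, Proposition 1]. □

**Corollary 3.** *For a rational (MISDP), one can compute $v^*$ exactly and decide whether it is attained.*

*Proof.* Feasibility is decidable by Proposition 1(1), applied to the projection of $S$. In the same way, one can decide for an algebraic $t$ whether there is a feasible solution with $b^\top y>t$, or one with $b^\top y\ge t$. For a feasible problem, apply the first test to the finitely many numbers $t$ of size at most $H$. By Theorem 4, $v^*$ is the smallest one with a negative answer, and $v^*=\infty$ if there is none. The second test decides attainment. □

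## 7. Fair Branching Rules

The bounds of Corollary 2 are far too large for numerical use. We therefore ask how much can be achieved by the choice of rules alone.

Call a branching rule *fair* if the following holds for the relaxation solutions $y^1,y^2,\dots$ along every infinite path: for all $i\in I$ and $R>0$, only finitely many $k$ satisfy $y^k_i\in[-R,R]\setminus\mathbb Z$.

The *least magnitude rule* chooses a candidate with smallest $|\hat y_i|$. It is fair for the following reason. No pair $(i,\lfloor\hat y_i\rfloor)$ is used for branching twice on a path. On an infinite path, the absolute value of the chosen candidate therefore tends to infinity, and all other candidates are at least as large.

To describe what obstructs termination, let $z\in(\mathbb Z\cup\{\pm\infty\})^I$ and define

$$B(z,R):=\{y\in\mathbb R^m:\ y_i=z_i\text{ if }z_i\in\mathbb Z,\quad y_i\ge R\text{ if }z_i=\infty,\quad y_i\le-R\text{ if }z_i=-\infty\}.$$

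We call $z$ an *extended integer point* of a set if this set meets $B(z,R)$ for every $R$. Finally, let $S^>:=\{y\in S:b^\top y>v^*\}$.

**Theorem 5.** *For a rational (MISDP) that satisfies (A), the following are equivalent:*

1. *Some run of Algorithm 1 terminates.*
2. *Every run with a fair branching rule and best-first search terminates.*
3. *The problem is infeasible or has an optimal solution, and $S^>$ has no extended integer point.*

*Moreover, the third condition is decidable.*

*Proof.* Since a fair rule exists, the second statement implies the first.

Assume that some run terminates. It then proves infeasibility or returns an optimal solution, and none of its leaves meets $S^>$. Given $z$, descend from the root by always taking the child whose new bound is satisfied by $z$. The leaf that is reached contains $S\cap B(z,R)$ for large $R$. Hence, $z$ is not an extended integer point of $S^>$, and the third statement holds.

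Now assume the third statement, and consider a run with a fair rule and best-first search. We claim that only finitely many nodes with value above $v^*$ are branched on. Otherwise, König's lemma gives an infinite path with relaxation solutions $y^k\in S^>$. Pass to a subsequence on which $y^k_I$ converges to some $z\in[-\infty,\infty]^I$. By fairness, each component with a finite limit is eventually integral and thus eventually constant. Then $z$ is an extended integer point of $S^>$, a contradiction.

By the claim, the run terminates if $L=v^*$ at some time. This includes the infeasible case. Suppose therefore that there is an optimal solution $y^*$ and that $L<v^*$ throughout. Consider an open node containing $y^*$. It is the root, or its parent has value at least $v^*$. Only older nodes and children of nodes with value above $v^*$ can be preferred to it, and there are finitely many of these. Thus, it is eventually selected. Its value is at least $v^*>L$, and its solution is not integral because $L$ stays below $v^*$. Hence, it is branched on, and one child contains $y^*$.

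We obtain an infinite path of nodes containing $y^*$. However, the lower bounds imposed on $y_i$ along this path form a strictly increasing sequence of integers not exceeding $y^*_i$, and the upper bounds behave symmetrically. Such a path is finite. This contradiction proves the second statement.

It remains to decide the third condition. Corollary 3 settles its first part and provides $v^*$. For each partition $I=F\cup I_+\cup I_-$, the set

$$\{x\in\mathbb R^F:\ \forall R\ \exists y\in S^>\text{ with }y_F=x,\ y_{I_+}\ge R\mathbf 1,\ y_{I_-}\le-R\mathbf 1\}$$

is an intersection of projections of convex sets and hence convex. Since $v^*$ is algebraic or $-\infty$, it is defined by a formula with integer coefficients. An extended integer point exists exactly if one of these sets contains an integer point. This is decidable by Proposition 1(1), or by quantifier elimination if $F$ is empty. □

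*Example 1.* For the infeasible problem $\min\{x:x+y=\frac12,\ x\in\mathbb Z_+,\ y\in\mathbb Z\}$ from [11], the pair $(\infty,-\infty)$ is an extended integer point of $S^>=S$. No run terminates.

*Example 2.* Consider $(\mathrm{IP}_a)$ extended by (4). At every nonempty node, exactly one entry of $w$ is fractional, and it equals $\frac14$. All other candidates are at least $\frac12$. The least magnitude rule thus branches only on $w$ and needs at most $15$ nodes for every $a$. For a machine with undecidable halting problem, the terminating runs of (R1) and (R2) on the same instances have no computable bound.

*Remark 2.* If the problem is feasible and the optimal set of the root relaxation is nonempty and compact, then $S^>$ is bounded. The claim in the proof of Theorem 5 then holds without fairness, because the branching values along an infinite path are unbounded. In this case, best-first search terminates with every branching rule. Given a unique root optimum, the infeasibility of the nonterminating instances in Theorem 2 is therefore unavoidable.

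## 8. Conclusions

For standard branching rules, and for depth-first search with any branching rule, the assumption that basic branch-and-bound terminates cannot be checked algorithmically, even for linear problems of fixed dimension. For rational MISDPs, termination can be enforced by constraints of polynomial size that preserve feasibility and every attained optimal value. If the problem is left unchanged and (A) holds, fair branching with best-first search terminates on the largest possible set of instances, and membership in this set is decidable.

Two quantitative questions remain. We do not know the smallest number of integer variables for which termination is undecidable, and we have not tried to optimize the exponent $m^8$ in Theorem 4.

## References

[1] T. Achterberg, T. Koch, and A. Martin. Branching rules revisited. *Operations Research Letters*, 33:42–54, 2005.

[2] B. Bank, J. Heintz, T. Krick, R. Mandel, and P. Solernó. Une borne optimale pour la programmation entière quasi-convexe. *Bulletin de la Société Mathématique de France*, 121:299–314, 1993.

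[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] M. Bromberger. A reduction from unbounded linear mixed arithmetic problems into bounded problems. In *Automated Reasoning (IJCAR 2018)*. Springer, 2018.

[5] R. J. Dakin. A tree-search algorithm for mixed integer programming problems. *The Computer Journal*, 8(3):250–255, 1965.

[6] A. Del Pia, S. S. Dey, and M. Molinaro. Mixed-integer quadratic programming is in NP. *Mathematical Programming*, 162:225–240, 2017.

[7] A. Del Pia and B. Sommerfeld. Frank-Wolfe theorems for mixed integer quadratic optimization. arXiv:2611.15055, 2026.

[8] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proceedings of SODA*, 2015.

[9] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of STOC*, 2015.

[10] P. C. Fischer, A. R. Meyer, and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory*, 2:265–283, 1968.

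[11] T. Gally, M. E. Pfetsch, and S. Ulbrich. A framework for solving mixed-integer semidefinite programs. *Optimization Methods and Software*, 33(3):594–632, 2018.

[12] M. Gläser and M. E. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Mathematical Programming*, 206:145–173, 2024.

[13] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

[14] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.

[15] L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete & Computational Geometry*, 23:207–224, 2000.

[16] A. H. Land and A. G. Doig. An automatic method of solving discrete programming problems. *Econometrica*, 28(3):497–520, 1960.

[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

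[18] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] T. Murata. Petri nets: Properties, analysis and applications. *Proceedings of the IEEE*, 77(4):541–580, 1989.

[20] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10:351–365, 1997.

[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
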